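# Trimmed Means and the Exact Minimax Risk of Monotone Regression Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression estimator is called monotone if raising a response never lowers the fitted curve. Kernel averages, local medians, local trimmed means, isotonic regression and total variation denoising all have this property. This article finds the best possible risk within the whole class, linear or not. The errors are i.i.d., independent of the covariates, and have finite Fisher information. For one covariate and symmetric errors under a mild tail condition, the minimax integrated risk over a second-order Sobolev ball is given exactly by Epanechnikov's formula, with the antitonic information of the errors in place of their inverse variance. It is attained by a kernel average of adaptively weighted order statistics, which uses the error law only through its bandwidth. For periodic Sobolev balls of order $1/2<\beta\le2$ and uniform design, the exact constant is also found. It equals Pinsker's if and only if $\beta\le1$ and the errors are log-concave. The main tool is an information inequality for monotone estimators. It also shows that no such estimator escapes saturation, the boundary effect, or the curse of dimensionality, even when the regression function is linear or quadratic.

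*AMS Subject Classification:* 62G08, 62C20, 62G30.

## 1 Introduction

Consider independent observations from the model
$$Y_i=g(X_i)+e_i,\qquad i=1,\dots,n, \tag{1}$$
where $g$ is unknown and the errors have density $f$ and are independent of the covariates. We call an estimator $\hat g$ **monotone** if, for every $x$ and every design, $\hat g(x)$ is a non-decreasing function of each $Y_i$. This is the regression analogue of the order condition that Bickel and Lehmann (1975) impose on measures of location. It differs from the preservation of increasing data studied by Pinelis (2020).

The estimator of Nadaraya (1964) and Watson (1964) is monotone when its kernel is non-negative. So are nearest neighbour averages, local quantiles, local trimmed means, isotonic regression and total variation denoising, provided that their tuning does not depend on the responses. The class is much richer than the non-negative linear smoothers. For instance, total variation denoising beats every linear estimator in rate over functions of bounded variation (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998).

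Dhar, Jha and Rakhshit (2019) proposed another member of the class, which trims the Nadaraya–Watson estimator along the ordered covariates. They were motivated by the high efficiency of the $0.38$-trimmed mean under Cauchy errors, and they chose the Epanechnikov kernel for its efficiency. They also suggested that trimming may remove the boundary effect, and left open a data-driven choice of the trimming proportion. Behind these points lies one question: how well can any procedure built from trimming and averaging estimate a regression function?

The earlier answers known to us concern particular families. The Epanechnikov kernel is optimal among non-negative kernels (Epanechnikov, 1969; Benedetti, 1977), and Fan (1993) proved a related optimality among linear smoothers. Second-order barriers for positive linear operators and schemes go back to Korovkin (1960) and Godunov (1959). Tan, Agarwal and Yu (2022) showed that honest regression trees cannot exploit additivity. Feng, Kao, Xu and Samworth (2024), developing an idea of Hampel (1974), identified the best variance of convex M-estimators in linear models as the inverse of an *antitonic information*. Without any restriction on the estimator, the exact benchmark is that of Pinsker (1980); see Efromovich (1996) for regression with general errors.

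This article makes three contributions.

1. It proves an information inequality for all monotone estimators, with no assumption of linearity, continuity or equivariance.
2. For one covariate and symmetric errors, it derives their exact minimax risk over Sobolev balls and constructs a monotone estimator that attains it.
3. It separates the two tuning problems. The trimming can be learned from the data, keeping monotonicity, at no asymptotic cost. The bandwidth cannot.

There are two obstacles. On a class of polynomials of fixed degree, ordinary lower bounds cannot exceed order $1/n$, so monotonicity itself must produce the slower rate. In the other direction, choosing the trimming by minimizing an estimated variance generally destroys monotonicity.

Section 2 constructs the estimator, and Section 3 states the minimax results. Section 4 proves the information inequality and its first consequences. Section 5 contains some remarks, and the remaining proofs are in the Appendix.

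## 2 Proposed Estimator

Let $X_i\in[0,1]$. The estimator applies a location statistic to short blocks of responses and then smooths the results. Blocking is used in a similar way, with medians, by Brown, Cai and Zhou (2008).

**The location statistic.** Let $k=2^\nu-1$, and put
$$J=2^{\lceil\log_2\nu\rceil},\qquad \eta=2^{-\lfloor\nu/16\rfloor},\qquad \kappa=\eta^4,\qquad \rho=\eta^7/J^3,\qquad u_j=\frac{j}{2J}\quad(1\le j\le J).$$
We take $k$ so large that $\kappa\le1/(4J)$. For smaller $k$, let $T_k$ be the median.

For $y\in\mathbb R^k$ and a level $u\le1/2$ such that $r=u(k+1)$ is a positive integer, define
$$M(u)=\tfrac12\big(y_{(k+1-r)}+y_{(r)}\big),\qquad S(u)=\tfrac12\big(y_{(k+1-r)}-y_{(r)}\big).$$
The $\alpha$-trimmed mean is an average of the $M(u)$ over $u>\alpha$. We let the data choose the weights in such an average.

Let $\bar M$ be the mean of $M(u)$ over the $2J$ levels $u_j$ and $u_j-\kappa$. Set
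$$\hat s_j=\min\Big\{\frac{S(u_j-\kappa)-S(u_j)}{\kappa},\ \frac1\eta\Big\},\qquad \hat\Sigma_{ij}=\tfrac12\,\hat s_i\hat s_j\min(u_i,u_j).$$
Let $\hat\lambda$ minimize $\lambda^\top\hat\Sigma\lambda+\eta|\lambda|^2$ over probability vectors $\lambda\in\mathbb R^J$. Define
$$T_k(y)=\eta\bar M+(1-\eta)\sum_{j=1}^J\hat\lambda_j\,\operatorname{med}\{\bar M-\rho,\ M(u_j),\ \bar M+\rho\}. \tag{2}$$

Minimizing an estimated variance is the idea of Jaeckel (1971); see also Sacks (1975) and Jurečková, Koenker and Welsh (1994). The new features of (2) are the clipping and the term $\eta\bar M$. The clipping limits the effect of a change in $\hat\lambda$, and the term $\eta\bar M$ outweighs that effect. Together they make $T_k$ exactly monotone (Lemma 6.1).

**The smoother.** Let $k$ be the largest number of the form $2^\nu-1$ not exceeding $\sqrt n$, and let $N=\lfloor n/k\rfloor$. Write $Y_{[i]}$ for the response attached to the $i$-th smallest covariate $X_{(i)}$. For $1\le j\le N$, put
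$$Z_j=T_k\big(Y_{[(j-1)k+1]},\dots,Y_{[jk]}\big),\qquad A_j=(t_{j-1},t_j],$$
where $t_0=0$, $t_j=X_{(jk)}$ for $0<j<N$, and $t_N=1$. Let $K(v)=\frac34(1-v^2)_+$ and $K_h=h^{-1}K(\cdot/h)$. With the weights of Gasser and Müller (1979), define
$$\hat g_{n,h}(x)=\sum_{j=1}^N Z_j\int_{A_j}K_{h(x)}(t-x)\,dt,\qquad h(x)=\min(h,x,1-x),\quad 0<x<1. \tag{3}$$
The weights are non-negative and depend only on the design. Hence $\hat g_{n,h}$ is monotone.

## 3 Asymptotic Minimax Risk

Write $\operatorname{MISE}(\hat g,g)=E\int_0^1(\hat g-g)^2$, and let $Q$ be the quantile function of the errors.

**Assumptions:**

- **(A1)** The $X_i$ are i.i.d. with a continuous positive density $p$ on $[0,1]$. We write $D=\int_0^1 dx/p(x)$.
- **(A2)** The density $f$ is absolutely continuous, and $I=E\,\ell(e)^2<\infty$, where $\ell=-f'/f$.
- **(A3)** The density $f$ is symmetric about $0$, and $f(Q(u))\ge c_0\{u(1-u)\}^{a_0}$ on $(0,1)$ for some $c_0,a_0>0$.

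These conditions cover the normal, logistic, Laplace and all Student laws, including the Cauchy. The lower bounds do not use (A3).

The antitonic information is
$$I_*=\sup_\psi\frac{\{E\,\psi(e)\ell(e)\}^2}{\operatorname{var}\psi(e)}, \tag{4}$$
where $\psi$ ranges over bounded non-decreasing functions with $\operatorname{var}\psi(e)>0$. Thus $0<I_*\le I$. Feng et al. (2024) show that $I_*$ is the integral of the squared derivative of the least concave majorant of $f\circ Q$. In particular, $I_*=I$ exactly when $f$ is log-concave.

Fix $L,B>0$. Let $\mathcal W$ consist of the functions with an absolutely continuous derivative such that $\int_0^1(g'')^2\le L^2$, $|g(0)|\le B$ and $|g'(0)|\le B$. Put
$$R_n=\frac{15^{4/5}}{20}\,L^{2/5}\Big(\frac{D}{nI_*}\Big)^{4/5}.$$

**Theorem 3.1.** *Assume (A1) and (A2).*

*(i) For every $\varepsilon>0$ there is a fixed degree such that, if $\mathcal P$ denotes the polynomials in $\mathcal W$ of at most that degree, then*
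$$\liminf_{n\to\infty}\ R_n^{-1}\inf_{\hat g\ \mathrm{monotone}}\ \sup_{g\in\mathcal P}\operatorname{MISE}(\hat g,g)\ge1-\varepsilon .$$

*(ii) If (A3) also holds and $h=cn^{-1/5}$ with $c>0$, then*
$$\sup_{g\in\mathcal W}\operatorname{MISE}(\hat g_{n,h},g)\le(1+o(1))\Big\{\frac{L^2h^4}{100}+\frac{3D}{5nI_*h}\Big\}.$$

*Consequently, under (A1)–(A3), the minimax risk of monotone estimators over $\mathcal W$ is $(1+o(1))R_n$. It is attained by $\hat g_{n,h}$ with $h^5=15D/(L^2nI_*)$.*

In part (i) the estimator may know $f$, $p$, $L$ and $B$. In part (ii) these enter only through the number $h$. Part (i) also shows that additional smoothness does not help: polynomials of large fixed degree are almost as hard as the whole Sobolev ball.

Other degrees of smoothness are treated on the circle. Let $\mathcal S_\beta$ consist of the continuous functions $g=\sum_j g_je^{2\pi \mathrm{i}jx}$ with $|g_0|\le B$ and $\sum_j|2\pi j|^{2\beta}|g_j|^2\le L^2$. For $0<\beta\le2$, define
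$$V_\beta=\inf\Big\{\int H^2:\ H\text{ is an even probability density and }1-\widehat H(\omega)\le|\omega|^\beta\text{ for all }\omega\Big\},$$
where $\widehat H(\omega)=\int H(v)\cos(\omega v)\,dv$.

**Theorem 3.2.** *Let the design be uniform, and assume (A2) and (A3). For $1/2<\beta\le2$,*
$$\inf_{\hat g\ \mathrm{monotone}}\ \sup_{g\in\mathcal S_\beta}\operatorname{MISE}(\hat g,g)=(1+o(1))\min_{h>0}\Big\{L^2h^{2\beta}+\frac{V_\beta}{nI_*h}\Big\}. \tag{5}$$
*For every $\beta>2$, the left side is of exact order $n^{-4/5}$.*

The next result concerns the bandwidth. For the uniform design, put
$$R_n(g)=\frac{15^{4/5}}{20}\Big\{\int_0^1(g'')^2\Big\}^{1/5}(nI_*)^{-4/5}.$$
This is the risk that Theorem 3.1 guarantees when $h$ is tuned to $g$.

**Theorem 3.3.** *Let the design be uniform, and assume (A2). Suppose that monotone estimators $\hat g_n$ satisfy*
$$\operatorname{MISE}(\hat g_n,g)\le C_*R_n(g)+o(n^{-4/5})$$
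*uniformly on every bounded set of polynomials of degree at most two. Then*
$$C_*\ge\frac{\sqrt\pi}{2^{1/5}\,\Gamma(7/10)}>1.18 .$$

### 3.1 Asymptotic Efficiency

Pinsker's expression is the right side of (5) with $I$ in place of $I_*$, and with
$$V_\beta^{P}=\frac1\pi\int_0^1(1-\omega^\beta)^2\,d\omega$$
in place of $V_\beta$. Measured in sample size, the efficiency of the best monotone estimator relative to this benchmark is therefore
$$\operatorname{AE}=\frac{V^P_\beta}{V_\beta}\cdot\frac{I_*}{I},\qquad \tfrac12<\beta\le2 .$$
By Fact B in the Appendix, the first factor equals one exactly when $\beta\le1$. Hence **monotonicity is asymptotically free if and only if $\beta\le1$ and $f$ is log-concave**.

At $\beta=2$, the constraint defining $V_2$ says that the second moment of $H$ is at most $2$. A rescaled Epanechnikov kernel is then optimal, and $V_2=3/(5\sqrt{10})$. The first factor equals $8\sqrt{10}/(9\pi)\approx0.895$.

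For standard Cauchy errors, $1/I=2$ and $1/I_*\approx2.2773$. The asymptotic variance of the $0.38$-trimmed mean is approximately $2.2776$. The proof of Theorem 3.1(ii) applies to a fixed trimmed mean in place of $T_k$, with its asymptotic variance in place of $1/I_*$. Thus, under Cauchy errors, the Epanechnikov average of $0.38$-trimmed block means comes within $0.02\%$ of the minimax risk of all monotone estimators. This gives a precise justification for the kernel and the trimming proportion highlighted by Dhar et al. (2019), when the trimming is applied to the responses.

## 4 An Information Inequality

In this section the covariates take values in an arbitrary measurable space. We use (A2) and the following conditions.

- **(B1)** The regression function is $g_\theta=\sum_{l=1}^m\theta_lG_l$, where $G_1,\dots,G_m$ are fixed measurable functions.
- **(B2)** The prior density $\pi$ of $\theta$ is Lipschitz and compactly supported, and $\mathcal J=\int\nabla\pi\nabla\pi^\top/\pi$ is finite.

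**Theorem 4.1.** *Assume (A2), (B1) and (B2). Fix the design and a point $x$. Let $c\in\mathbb R^m$ be such that $G=\sum_lc_lG_l$ has $G(x)>0$. Then every monotone estimator satisfies*
$$\int E_\theta\{\hat g(x)-g_\theta(x)\}^2\,\pi(\theta)\,d\theta\ \ge\ \frac{G(x)^2}{c^\top\mathcal Jc+I_*\sum_{i=1}^n\{G(X_i)_+\}^2}. \tag{6}$$
*For an i.i.d. design and non-random $c$, the same holds unconditionally, with $nE\{G(X)_+\}^2$ in place of the sum.*

The van Trees inequality (Gill and Levit, 1995) has $I\sum_iG(X_i)^2$ in the denominator. For monotone estimators, only the positive part of the perturbation counts, and $I$ drops to $I_*$.

*Proof.* Truncate $T=\hat g(x)$ to the smallest interval containing $g_\theta(x)$ for all $\theta$ in the support of $\pi$. This keeps $T$ monotone and does not increase the risk, so we may assume that $T$ is bounded.

Since $f'$ is integrable, the function $\mu(v)=E\,T(v_1+e_1,\dots,v_n+e_n)$ is continuously differentiable. Its partial derivatives are $\partial_i\mu(v)=E\{T(v+e)\ell(e_i)\}$, and they are non-negative by monotonicity.

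Now draw $\theta$ from $\pi$, independently of the errors, and put
$$U=T-g_\theta(x),\qquad b(\theta)=E(U\mid\theta),\qquad \psi_i(t)=E(T\mid e_i=t),\qquad w_i=E\{T\ell(e_i)\}\ge0 .$$
Each $\psi_i$ is bounded and non-decreasing, and $w_i=E\{\psi_i(e_i)\ell(e_i)\}$. By (4),
$$w_i^2\le I_*\operatorname{var}\psi_i(e_i). \tag{7}$$
The variables $b(\theta)$ and $\psi_i(e_i)-E\psi_i(e_i)$, $1\le i\le n$, are the projections of $U$ on mutually orthogonal subspaces. Therefore
$$EU^2\ge E\,b(\theta)^2+\sum_i\operatorname{var}\psi_i(e_i). \tag{8}$$

Differentiating $b$ in the direction $c$ and integrating by parts gives
$$\sum_iw_iG(X_i)-G(x)=\int(\partial_cb)\,\pi=-\int b\,\partial_c\pi\ \ge\ -\{Eb^2\}^{1/2}(c^\top\mathcal Jc)^{1/2}.$$
Since $w_i\ge0$, it follows that
$$G(x)\le\sum_iw_i\,G(X_i)_++\{Eb^2\}^{1/2}(c^\top\mathcal Jc)^{1/2}.$$
Now (7), the Cauchy–Schwarz inequality and (8) give (6). The last assertion follows from Jensen's inequality. ∎

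**Corollary 4.2.** *Assume (A2) and an i.i.d. design, and let $\hat g$ be any monotone estimator. In (a) and (b), $X$ has a bounded density on $[0,1]^d$, and $c_1>0$ does not depend on $n$ or $\hat g$.*

*(a) (Saturation.) Fix $x$. Over the functions $g(t)=a+b|t-x|^2$ with $|a|,|b|\le1$, the maximal mean squared error at $x$ is at least $c_1n^{-4/(4+d)}$.*

*(b) (Boundary effect.) Over the functions $g(t)=a+b(t_1+\dots+t_d)$ with $|a|,|b|\le1$, the maximal mean squared error at the corner $0$ is at least $c_1n^{-2/(2+d)}$.*

*(c) (Dimension.) Let $X$ be standard normal in $\mathbb R^d$, and let $X_0$ be an independent copy. Suppose that $d\to\infty$ and $(\log n)/d\to R<\infty$. Over the functions $g(t)=a+b^\top t$ with $a\in\mathbb R$ and $|b|\le1$,*
$$\liminf\ \sup_g E\{\hat g(X_0)-g(X_0)\}^2\ge\big(1-\sqrt{2R}\big)_+^2 .$$

*Proof.* For (a) and (b), fix a prior on $[-1,1]^2$ that satisfies (B2).

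In (a), take $G(t)=1-|t-x|^2/h^2$. The denominator in the unconditional form of (6) is at most $C(h^{-4}+nh^d)$. Choose $h=n^{-1/(4+d)}$.

In (b), take $G(t)=1-(t_1+\dots+t_d)/h$. The denominator is at most $C(h^{-2}+nh^d)$. Choose $h=n^{-1/(2+d)}$.

For (c), Fact A in the Appendix, with equal weights, gives a prior for $b$ on the unit ball with information matrix at most $(1+o(1))d\,\mathrm{Id}$. Give $a$ an independent prior with information $\delta$, where $\delta>0$ is arbitrary. Condition on $X_0,\dots,X_n$, and put
$$z=X_0/|X_0|,\qquad W=\max_{1\le i\le n}z^\top X_i,\qquad G(t)=z^\top t-W .$$
Then $G(X_i)\le0$ for $1\le i\le n$. By (6), the conditional Bayes risk is at least
$$\frac{(|X_0|-W)_+^2}{(1+o(1))d+\delta W^2}.$$
Take expectations and let $\delta\downarrow0$. The claim follows from Jensen's inequality, $E|X_0|\sim\sqrt d$ and $EW\le\sqrt{2\log n}$. ∎

By (b), no monotone form of trimming removes the boundary effect. For $d=1$, the rate at an end point is at best $n^{-2/3}$, even for straight lines. By (c), a monotone estimator needs at least $e^{(1/2-o(1))d}$ observations to learn a linear function consistently. With errors of finite variance, least squares needs only $n/d\to\infty$.

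## 5 Concluding Remarks

**Local polynomial versions.** A trimmed local polynomial estimator can improve on the rates in Theorem 3.2 and Corollary 4.2 only by giving up monotonicity. The same is true of any other refinement.

**The choice of trimming and bandwidth.** Lemmas 6.1 and 6.2 give a monotone counterpart of the adaptation theorem of Stone (1975). One sequence of monotone location statistics attains the variance $1/I_*$ at every law satisfying (A2) and (A3). Theorem 3.3 rules out the corresponding property for the bandwidth. The tuning constants in (2) were chosen to simplify the proof, and are not recommendations for moderate samples.

**What is not proved.** Exact constants are obtained only for one covariate. For asymmetric errors only the lower bounds are proved. For the balls $\mathcal S_\beta$ with $\beta>2$ only the rate is determined. We do not know the best constant in Theorem 3.3, and we make no claim about the breakdown point of (3).

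## 6 Appendix: Proofs

**Fact A.** *For every $\varepsilon>0$ there is $q_0>0$ with the following property. If $0<q_l\le q_0$ and $\sum_lq_l=1$, then some prior satisfying (B2) is supported in $\{\sum_lq_l\theta_l^2\le1\}$ and has $\mathcal J\preceq(1+\varepsilon)\mathrm{Id}$.*

*Proof.* Let $\phi_\sigma$ be the $N(0,\sigma^2\mathrm{Id})$ density with $\sigma<1$, and let $V=\sum_lq_l\theta_l^2$. Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,(1+\sigma^2)/2]$ and to zero on $[1,\infty)$. Put $\pi=\chi(V)^2\phi_\sigma/z$, where $z$ is the normalizing constant.

Under $\phi_\sigma$ we have $EV=\sigma^2$ and $\operatorname{var}V\le2q_0$, so $z\to1$ as $q_0\to0$. For a unit vector $c$,
$$(c^\top\mathcal Jc)^{1/2}=2\|\partial_c\sqrt\pi\|_2\le z^{-1/2}\big(\sigma^{-1}+4\|\chi'\|_\infty q_0\big).$$
Take $\sigma$ close to one, and then $q_0$ small. ∎

**Fact B.** *Let $0<\beta\le2$.*

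*(i) For every $\varepsilon>0$ there are $\mu\ge0$ and a non-negative $a\in C_c^\infty(0,\infty)$ such that*
$$2\Psi(0)-2\gamma-\int\Psi_+^2\ge V_\beta-\varepsilon,$$
*where $\Psi(v)=\int a(\omega)\cos(\omega v)\,d\omega-\mu$ and $\gamma=\int a(\omega)\omega^\beta d\omega$.*

*(ii) We have $V_\beta\ge V_\beta^P$, with equality if and only if $\beta\le1$.*

*Proof.* The standard normal density is admissible in the definition of $V_\beta$, so $V_\beta<\infty$. For non-negative $H\in L^2(\mathbb R)$, put
$$\mathcal L(H;a,\mu)=\int H^2-2\int H\Psi+2\Psi(0)-2\gamma\ \in(-\infty,\infty].$$
This is convex and weakly lower semicontinuous in $H$, and affine in $(a,\mu)$.

Its supremum over $(a,\mu)$ is infinite unless $\int H\le1$ and $\widehat H(\omega)\ge1-\omega^\beta$ for all $\omega>0$. In that case the supremum is $\int H^2$, and letting $\omega\to0$ shows that $\int H=1$. Symmetrizing $H$ does not increase $\int H^2$. Hence the infimum over $H$ of this supremum is $V_\beta$, and it is attained by weak compactness.

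The sets $\{H\ge0:\mathcal L(H;a,\mu)\le V_\beta-\varepsilon\}$ are weakly closed and have no common point. The one with $a=0$ and $\mu=0$ is weakly compact. So finitely many of them already have no common point. By separation in finite dimensions, a convex combination of the corresponding pairs $(a,\mu)$ satisfies $\mathcal L(H;a,\mu)\ge V_\beta-\varepsilon$ for all non-negative $H\in L^1\cap L^2$. Taking $H=\Psi_+$ proves (i).

An admissible $H$ has $|\widehat H(\omega)|\ge(1-|\omega|^\beta)_+$. By Plancherel's identity, $V_\beta\ge V_\beta^P$, with equality exactly when $(1-|\omega|^\beta)_+$ is the characteristic function of a density. For $\beta\le1$ this holds by Pólya's criterion. For $\beta>1$ it fails, because
$$\int_0^1(1-\omega^\beta)\cos(2\pi\omega)\,d\omega=\frac{\beta}{2\pi}\int_0^1\omega^{\beta-1}\sin(2\pi\omega)\,d\omega<0 .\qquad∎$$

The proofs of the theorems in Section 3 use four lemmas.

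**Lemma 6.1.** *The statistic $T_k$ is non-decreasing in each coordinate, odd, and equivariant under common shifts.*

*Proof.* Shifts and a change of sign leave $S$, and hence $\hat\lambda$, unchanged. This gives the last two properties.

Let $y\le y'$ coordinatewise, and write $\Delta$ for the change from $y$ to $y'$. No order statistic decreases, so $|\Delta S(u)|\le\Delta M(u)$ at every level. It follows that $|\Delta\hat s_j|\le2J\Delta\bar M/\kappa$. Since $0\le\hat s_j\le1/\eta$,
$$\|\Delta\hat\Sigma\|_{\rm op}\le J^2\Delta\bar M/(\kappa\eta).$$

Let $\lambda$ and $\lambda'$ be the penalized minimizers for two positive semidefinite matrices $\Sigma$ and $\Sigma'$. Adding their first-order conditions gives
$$\eta|\lambda-\lambda'|^2\le(\lambda-\lambda')^\top(\Sigma'-\Sigma)\lambda',\qquad\text{so that}\qquad|\lambda-\lambda'|\le\|\Sigma-\Sigma'\|_{\rm op}/\eta. \tag{9}$$
Thus $\sum_j|\Delta\hat\lambda_j|\le J^{5/2}\eta^{-6}\Delta\bar M$.

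The clipped values in (2) do not decrease, and they lie within $\rho$ of $\bar M$. Also $\sum_j\Delta\hat\lambda_j=0$. Therefore
$$\Delta T_k\ge\eta\,\Delta\bar M-\rho\sum_j|\Delta\hat\lambda_j|\ge\eta(1-J^{-1/2})\Delta\bar M\ge0 .\qquad∎$$

**Lemma 6.2.** *Under (A2) and (A3), $\ \limsup_{k\to\infty}k\,E\,T_k(e_1,\dots,e_k)^2\le1/I_*$.*

*Proof.* Write $\lesssim$ for an inequality up to a constant times a power of $\log k$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Note that $J\asymp\log k$ and $\eta\asymp k^{-1/16}$.

*Expansion of the order statistics.* Let $s=Q'=1/(f\circ Q)$. By (A3), both $s(u)$ and $|Q(u)|$ are at most $C\{u(1-u)\}^{-a_0}$. The derivative of $f\circ Q$ is $-\ell\circ Q$, which is square integrable. Hence, on $[1/(8J),1-1/(8J)]$,
$$s\lesssim1,\qquad |s(u)-s(u')|\lesssim|u-u'|^{1/2}.$$

Represent $e_{(r)}=Q(U_{(r)})$ through uniform order statistics, and let $u=r/(k+1)\in[1/(4J),1-1/(4J)]$. The beta law of $U_{(r)}$ gives $\|U_{(r)}-u\|_q\le C_qk^{-1/2}$ and $\|Q(U_{(r)})\|_q\lesssim1$ for each fixed $q$ and large $k$. It also shows that $P\{|U_{(r)}-u|>1/(8J)\}$ decays faster than any power of $k$. Consequently,
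$$\|e_{(r)}-Q(u)-s(u)(U_{(r)}-u)\|_q\lesssim k^{-3/4}. \tag{10}$$

For $r\le r'$, $\operatorname{cov}(U_{(r)},U_{(r')})=u(1-u')/(k+2)$. Using the symmetry of $f$, we obtain $\|M(u)\|_q\lesssim k^{-1/2}$ and
$$\big|kE\{M(u_i)M(u_j)\}-\Sigma_{ij}\big|\lesssim k^{-1/4},\qquad \Sigma_{ij}=\tfrac12s(u_i)s(u_j)\min(u_i,u_j).$$

*The estimated weights.* For large $k$ we have $s(u_j)\le1/\eta$. By (10),
$$\|\hat s_j-s(u_j)\|_q\lesssim\kappa^{1/2}+k^{-1/2}/\kappa\lesssim k^{-1/8}.$$
Let $\lambda^0$ be the penalized minimizer for $\Sigma$. Hölder's inequality and (9) give $\|\hat\lambda_j-\lambda^0_j\|_4\lesssim k^{-1/16}$.

The clipping changes $M(u_j)$ by at most $|M(u_j)-\bar M|^2/\rho$, whose $L^2$ norm is $\lesssim k^{-9/16}$. Hence
$$\Big\|T_k-\sum_j\lambda_j^0M(u_j)\Big\|_2\lesssim k^{-9/16},\qquad\text{and so}\qquad kET_k^2\le(1+o(1))\min_\lambda\lambda^\top\Sigma\lambda+o(1).$$

*The limit of the minimum.* Let $\psi$ be bounded and non-decreasing. Its odd part is non-decreasing, has the same value of $E\psi\ell$, and has no larger variance. So we may assume in (4) that $\psi$ is odd.

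Let $\psi_J$ be the conditional expectation of $\psi(e)$ given the partition by the points $Q(j/(2J))$. Then $\psi_J\to\psi$ in $L^2(f)$. Being odd and non-decreasing, $\psi_J$ has the form
$$\psi_J(e)=\sum_{j=1}^J\tfrac12\lambda_js(u_j)\big[\mathbf 1\{e>-Q(u_j)\}-\mathbf 1\{e<Q(u_j)\}\big],\qquad\lambda_j\ge0 .$$
Direct calculation gives $E\psi_J\ell=\sum_j\lambda_j$ and $E\psi_J^2=\lambda^\top\Sigma\lambda$. After normalizing $\lambda$, we conclude that
$$\limsup_J\min_\lambda\lambda^\top\Sigma\lambda\le\frac{\operatorname{var}\psi(e)}{\{E\psi\ell\}^2}.$$
Taking the infimum over $\psi$ completes the proof. ∎

**Lemma 6.3.** *Assume (A1)–(A3), and let $Z(t)=Z_j$ on $A_j$. Then $Z=g+\xi+r$, where on $A_j$ we have $\xi=\xi_j$ and $|r|\le\operatorname{osc}_{A_j}g$. The $\xi_j$ are i.i.d., centred and independent of the design, with variance $v_k\le(1+o(1))/(kI_*)$.*

*Moreover, there is a design event $\Omega_n$, of probability at least $1-n^{-2}$ for large $n$, on which*
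$$\max_j|A_j|\le Ck/n,\qquad\sum_j|A_j|^2\le(1+o(1))Dk/n .$$

*Proof.* Let $\xi_j$ be $T_k$ applied to the errors in block $j$. These errors are i.i.d. and independent of the design. By monotonicity and shift equivariance,
$$\inf_{A_j}g\le Z_j-\xi_j\le\sup_{A_j}g .$$
Since $T_k$ is odd, $\xi_j$ is symmetric, and Lemma 6.2 bounds its variance.

The variables $\int_{A_j}p$ have beta laws. Chernoff's bound and a union bound give the event $\Omega_n$, on which they are at most $(1+k^{-1/4})k/n$ for $j<N$, and at most $3k/n$ for $j=N$. By the uniform continuity of $p$, on this event $|A_j|\le(1+o(1))k/\{np(t)\}$ for $t\in A_j$ and $j<N$. Integrating over $t$ gives the last bound. ∎

**Lemma 6.4.** *Assume (A1) and (A2). Let $\varphi_1,\dots,\varphi_m$ be polynomials that are positive on $[0,1]$, and put*
$$F_l(t)=\int_0^t(t-s)\varphi_l(s)\,ds,\qquad\sigma^2(x)=\sum_l\varphi_l(x)^2,$$
$$\Lambda=\sup_x\sum_l\big[F_l'(x)^2+\{F_l(x)-xF_l'(x)\}^2\big].$$
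*Let $g(t)=a+bt+\sum_l\theta_lF_l(t)$. Give $(a,b)$ and $\theta$ independent priors that satisfy (B2), with information matrices at most $J_0\mathrm{Id}$ and $J_1\mathrm{Id}$. Then the Bayes integrated risk of any sequence of monotone estimators satisfies*
$$\liminf_n n^{4/5}E\operatorname{MISE}(\hat g_n,g)\ge\frac{15^{4/5}}{20}\int_0^1\Big\{\frac{\sigma^2(x)}{J_1+J_0\Lambda}\Big\}^{1/5}\{I_*p(x)\}^{-4/5}dx .$$

*Proof.* Fix $x\in(0,1)$. Put $\tau^2=\sigma^2(x)/(J_1+J_0\Lambda)$ and
$$\Phi(t)=\sum_l\frac{\varphi_l(x)}{\sigma^2(x)}\big\{F_l(t)-F_l(x)-F_l'(x)(t-x)\big\},\qquad G=1-\frac{2\Phi}{h^2}.$$
The function $G$ lies in the span of $1,t,F_1,\dots,F_m$, and $G(x)=1$. By the Cauchy–Schwarz inequality, its coefficient vector $c$ satisfies
$$c^\top\mathcal Jc\le\frac{4+o(1)}{\tau^2h^4}\qquad\text{as }h\to0 .$$

The function $\Phi$ is convex, with $\Phi(x)=\Phi'(x)=0$ and $\Phi''(x)=1$. Hence $\{G>0\}$ is an interval with end points $x\pm h(1+o(1))$, and
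$$E\{G(X)_+\}^2=(1+o(1))\,p(x)h\int_{-1}^1(1-v^2)^2dv=\Big(\frac{16}{15}+o(1)\Big)p(x)h .$$

Choose $h^5=15/\{\tau^2nI_*p(x)\}$. The denominator in Theorem 4.1 is then at most $(20+o(1))/(\tau^2h^4)$. So the Bayes risk at $x$ is at least
$$(1+o(1))\frac{15^{4/5}}{20}\,\tau^{2/5}\{nI_*p(x)\}^{-4/5}.$$
Fatou's lemma completes the proof. ∎

**Proof of Theorem 3.1.**

(i) Fix a prior for $(a,b)$ on $[-B,B]^2$; this fixes $J_0$. Let $\delta>0$, and let $m$ be large. Partition $[0,1]$ into intervals $E_1,\dots,E_m$ with $\int_{E_l}1/p=D/m$. The functions $\chi_l=\{m/(Dp)\}^{1/2}\mathbf 1_{E_l}$ are orthonormal, and $\sum_l\chi_l^2=m/(Dp)$.

Positive polynomials are dense among the non-negative functions of $L^2[0,1]$. We can therefore choose positive polynomials $\varphi_l$, close to $(1-\delta)Lm^{-1/2}\chi_l$, such that

- their Gram matrix is at most $(L^2/m)\mathrm{Id}$;
- $\sigma^2$ is as close as we wish in $L^1$ to $(1-\delta)^2L^2/(Dp)$.

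Since $F_l'(x)=\int_0^x\varphi_l$ and $F_l(x)-xF_l'(x)=-\int_0^xs\varphi_l(s)\,ds$, the Gram bound gives $\Lambda\le2L^2/m$.

By Fact A, for large $m$ there is a prior on $\{|\theta|^2\le m\}$ with $J_1\le1+\delta$. Every $g$ in the support of the prior is a polynomial of bounded degree, with $g(0)=a$, $g'(0)=b$ and $\int(g'')^2\le L^2$. Thus $g\in\mathcal W$.

Apply Lemma 6.4. As $\delta\to0$, $m\to\infty$ and the approximation is refined, its right side tends to
$$\frac{15^{4/5}}{20}\Big(\frac{L^2}{D}\Big)^{1/5}I_*^{-4/5}\int_0^1\frac{dx}{p(x)}=n^{4/5}R_n .$$
This proves (i).

(ii) The functions in $\mathcal W$ and their first derivatives are uniformly bounded. The weights $w_j(x)$ in (3) are non-negative and sum to one. So the complement of $\Omega_n$ contributes $O(n^{-2})$ to the risk. On $\Omega_n$, use the decomposition of Lemma 6.3. The term $r$ changes the estimator by at most $Ck/n=o(h^2)$.

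For the bias, Taylor's formula gives, for $0<b\le\min(x,1-x)$,
$$\int K_b(t-x)g(t)\,dt-g(x)=\int P_b(s-x)g''(s)\,ds,\qquad P_b(z)=\int_0^1K(v)(bv-|z|)_+dv .$$
Here $0\le P_{h(x)}\le P_h$ and $\int P_h=h^2/10$. By Young's inequality, the integrated squared bias is at most $L^2h^4/100$.

Given the design, the noise term is centred, with variance $v_k\sum_jw_j(x)^2$. The Cauchy–Schwarz inequality gives
$$w_j(x)^2\le|A_j|\int_{A_j}K_{h(x)}(t-x)^2dt .$$
Since $\int K^2=3/5$, the interval $[h,1-h]$ contributes at most
$$v_k\,\frac{3}{5h}\sum_j|A_j|^2\le(1+o(1))\frac{3D}{5nI_*h}.$$
Elsewhere, $\sum_jw_j(x)^2\le\min\{1,Ck/(nh(x))\}$. The two boundary layers therefore contribute $O(n^{-1}\log n)$.

Adding these bounds proves (ii). The bound is minimized at $h^5=15D/(L^2nI_*)$, where it equals $R_n$. ∎

**Proof of Theorem 3.2.**

*Upper bound for $1/2<\beta\le2$.* Take a minimizing $H$ in the definition of $V_\beta$, and convolve it with the $N(0,\delta^2)$ density. The resulting density $H^\delta$ satisfies $\int(H^\delta)^2\le V_\beta$ and
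$$0\le1-\widehat{H^\delta}(\omega)\le|\omega|^\beta+\min(1,\delta^2\omega^2)\le(1+\delta^\beta)|\omega|^\beta .$$
Let $H_h^\circ$ be the periodization of $h^{-1}H^\delta(\cdot/h)$, where $h$ is the minimizer in (5). The estimator $H_h^\circ*Z$ is monotone. We apply Lemma 6.3. The functions in $\mathcal S_\beta$ are uniformly bounded, so the complement of $\Omega_n$ again contributes $O(n^{-2})$.

By Parseval's identity, the squared bias is at most $(1+\delta^\beta)^2L^2h^{2\beta}$. The function $\widehat{H^\delta}$ is continuous and has Gaussian decay, so convergence of Riemann sums gives
$$\|H_h^\circ\|_2^2=\sum_j\widehat{H^\delta}(2\pi hj)^2\le(1+o(1))V_\beta/h .$$
The integrated variance is therefore at most
$$v_k\|H_h^\circ\|_2^2\sum_j|A_j|^2\le(1+o(1))\frac{V_\beta}{nI_*h}.$$

It remains to bound the term $r$. Put $b=\min(\beta,1)$. The Sobolev embedding on an interval $A$ gives $(\operatorname{osc}_Ag)^2\le C|A|^{2b-1}[g]_A^2$, where
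$$[g]_A^2=\int_A(g')^2\quad\text{if }b=1,\qquad [g]_A^2=\iint_{A\times A}\frac{|g(t)-g(s)|^2}{|t-s|^{1+2b}}\,ds\,dt\quad\text{if }b<1 .$$
Since $\sum_j[g]_{A_j}^2\le CL^2$, on $\Omega_n$ we have
$$\|H_h^\circ*r\|_2^2\le\|r\|_2^2\le C(k/n)^{2b}\le Cn^{-b}=o\big(n^{-2\beta/(2\beta+1)}\big).$$
The last step uses $\beta>1/2$. Letting $\delta\to0$ proves the upper bound.

*Lower bound for $1/2<\beta\le2$.* Take $a$, $\mu$, $\Psi$ and $\gamma$ from Fact B(i), with $\varepsilon<V_\beta$. Then $\gamma>0$ and $\Psi(0)>0$. Choose $h$ so that $t=1/(nI_*h)$ satisfies $t\gamma=L^2h^{2\beta}$. For $j\ge1$, put
$$\omega_j=2\pi hj,\qquad a_j=2\pi h\,a(\omega_j),\qquad\gamma_h=\sum_ja_j\omega_j^\beta,\qquad q_j=\frac{a_j\omega_j^\beta}{2\gamma_h}.$$
Then $\gamma_h\to\gamma$, $\sum_j2q_j=1$ and $\max_jq_j=O(h)$. Consider
$$g(y)=\theta_0+\sum_{j:\,a_j>0}\frac{L\sqrt{2q_j}}{(2\pi j)^\beta}\big\{\theta_j\cos(2\pi jy)+\theta_j'\sin(2\pi jy)\big\}.$$
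Give $\theta_0$ a fixed prior on $[-B,B]$. Independently, give $(\theta_j,\theta_j')_j$ the prior of Fact A on $\{\sum_jq_j(\theta_j^2+\theta_j'^2)\le1\}$, whose information matrix is at most $(1+o(1))\mathrm{Id}$. Then $g\in\mathcal S_\beta$.

For each $x$, apply Theorem 4.1 with
$$G(y)=\sum_ja_j\cos\{2\pi j(y-x)\}-\mu .$$
By Poisson summation, $G+\mu$ is the periodization of $(\Psi+\mu)((\cdot-x)/h)$, and $\Psi+\mu$ is a Schwartz function. So, uniformly in $x$,
$$G(x)\to\Psi(0),\qquad\int_0^1G_+^2=h\Big(\int\Psi_+^2+o(1)\Big).$$
The coefficient vector of $G$ satisfies
$$c^\top\mathcal Jc\le O(1)+(1+o(1))\sum_j\frac{a_j^2(2\pi j)^{2\beta}}{2L^2q_j}=(1+o(1))\frac{\gamma^2}{L^2h^{2\beta}} .$$

Now use the inequality $u^2/v\ge2tu-t^2v$. Up to $o(t)$, the Bayes risk at every $x$ is at least
$$t\Big\{2\Psi(0)-\int\Psi_+^2\Big\}-t\gamma\ \ge\ t(V_\beta-\varepsilon)+t\gamma\ =\ \frac{V_\beta-\varepsilon}{nI_*h}+L^2h^{2\beta}.$$
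Integrate over $x$, bound the right side below by its minimum over $h$, and let $\varepsilon\to0$.

*The case $\beta>2$.* The upper bound follows from $\mathcal S_\beta\subset\mathcal S_2$. For the lower bound, place a fixed prior on small coefficients of $1$, $\cos2\pi y$ and $\sin2\pi y$. Apply Theorem 4.1 with
$$G(y)=1-h^{-2}\{1-\cos2\pi(y-x)\}.$$
The denominator is at most $C(h^{-4}+nh)$, uniformly in $x$. Take $h=n^{-1/5}$. ∎

**Proof of Theorem 3.3.** Apply Lemma 6.4 with $m=1$ and $\varphi_1\equiv1$, so that $g''=\theta$. Let $\zeta$ be a standard normal variable, and fix $\varepsilon>0$.

Multiplying the normal density by the square of a wide smooth cut-off, and normalizing, gives a prior for $\theta$ with
$$J_1\le1+\varepsilon,\qquad E|\theta|^{2/5}\le E|\zeta|^{2/5}+\varepsilon .$$
Choose the prior of $(a,b)$ so wide that $J_0\Lambda\le\varepsilon$. Integrating the assumed risk bound against these compactly supported priors, and comparing with Lemma 6.4, gives
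$$C_*\big(E|\zeta|^{2/5}+\varepsilon\big)\ge(1+2\varepsilon)^{-1/5}.$$
Let $\varepsilon\to0$, and use $E|\zeta|^{2/5}=2^{1/5}\Gamma(7/10)/\sqrt\pi$. ∎

## References

Benedetti, J. K. (1977). On the nonparametric estimation of regression functions. *Journal of the Royal Statistical Society B*, 39, 248–253.

Bickel, P. J., & Lehmann, E. L. (1975). Descriptive statistics for nonparametric models II. Location. *Annals of Statistics*, 3, 1045–1069.

Brown, L. D., Cai, T. T., & Zhou, H. H. (2008). Robust nonparametric estimation via wavelet median regression. *Annals of Statistics*, 36, 2055–2084.

Dhar, S. S., Jha, P., & Rakhshit, P. (2019). The trimmed mean in non-parametric regression function estimation. arXiv:1909.10734.

Donoho, D. L., & Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 26, 879–921.

Efromovich, S. (1996). On nonparametric regression for IID observations in a general setting. *Annals of Statistics*, 24, 1126–1144.

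Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory of Probability and Its Applications*, 14, 153–158.

Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Annals of Statistics*, 21, 196–216.

Feng, O. Y., Kao, Y.-C., Xu, M., & Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gasser, T., & Müller, H.-G. (1979). Kernel estimation of regression functions. In *Smoothing Techniques for Curve Estimation* (pp. 23–68). Springer.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Godunov, S. K. (1959). A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. *Matematicheskii Sbornik*, 47, 271–306.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *Journal of the American Statistical Association*, 69, 383–393.

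Jaeckel, L. A. (1971). Some flexible estimates of location. *Annals of Mathematical Statistics*, 42, 1540–1552.

Jurečková, J., Koenker, R., & Welsh, A. H. (1994). Adaptive choice of trimming proportions. *Annals of the Institute of Statistical Mathematics*, 46, 737–755.

Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*. Hindustan Publishing.

Mammen, E., & van de Geer, S. (1997). Locally adaptive regression splines. *Annals of Statistics*, 25, 387–413.

Nadaraya, E. A. (1964). On estimating regression. *Theory of Probability and Its Applications*, 9, 141–142.

Pinelis, I. (2020). Monotonicity preservation properties of kernel regression estimators. arXiv:2007.01757.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16, 120–133.

Sacks, J. (1975). An asymptotically efficient sequence of estimators of a location parameter. *Annals of Statistics*, 3, 285–298.

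Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics*, 3, 267–284.

Tan, Y. S., Agarwal, A., & Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *Proceedings of AISTATS*.

Watson, G. S. (1964). Smooth regression analysis. *Sankhyā A*, 26, 359–372.
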